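\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,booktabs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\prar}{\textsf{PRAR}}
\newcommand{\car}{\textsf{CAR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cluster Acceptance Rejection:\\ Linear Time Perfect Simulation Beyond Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber's partially recursive acceptance rejection draws exactly from the random cluster model in linear expected time when $p<1/\Delta$, where $\Delta$ bounds the degree of the graph. This paper gives an exact sampler for every $q\ge1$ and every $p\le(1-\epsilon)p_c(q,\Delta)$, where $p_c$ is the order--disorder point of the $\Delta$-regular tree. It applies whenever either $\Delta$ or the girth exceeds a constant depending on $q$ and $\epsilon$. The expected time on $n$ nodes is $O(n)$, with a constant that does not depend on $\Delta$. For $q>2$ the range extends past the tree uniqueness threshold. For integer $q\ge3$ it is asymptotically the widest possible unless \#BIS can be approximated in polynomial time.
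\end{abstract}

\section{Introduction}

Cluster acceptance rejection (\car{}) is a perfect simulation algorithm for the random cluster and ferromagnetic Potts models. It proposes an entire connected component at once, and then decides whether to keep it using a recursion that seldom looks at the rest of the graph. Each component takes constant expected time.

The starting point is the partially recursive acceptance rejection (\prar{}) protocol of Huber~\cite{huber2017}. On graphs of maximum degree $\Delta$, it takes linear expected time for independent sets when $\lambda<1.13/(\Delta-2)$, and for the random cluster model when $p<1/\Delta$. The first range has since been extended to the whole interior of the tree uniqueness region~\cite{strict2026,liuwyz2026}. The second range is the subject here.

Later linear time perfect samplers rest on decay of correlations. Feng, Guo, and Yin~\cite{fenggy2022} and Anand and Jerrum~\cite{anandj2022} use strong spatial mixing on graphs of subexponential growth. Liu, Wang, Yin, and Zhou~\cite{liuwyz2026} use coupling independence and need no growth condition. For the Ising model ($q=2$) they obtain $O(n)$ time, independent of $\Delta$, throughout strict uniqueness. These results need the influence of a distant boundary to die out under every pinning of spins, and this fails on the $\Delta$-regular tree above its uniqueness threshold.

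More is known if the sample need only be approximate. Blanca, Gheissari, Park, and Zhang~\cite{blancagpz2026} prove rapid mixing of Potts Glauber dynamics in the uniqueness region. The natural limit for $q>2$ lies further out, at the order--disorder point $p_c=w_c/(1+w_c)$, where
\begin{equation}\label{EQN:wc}
w_c(q,\Delta)=\frac{q}{\Delta-2}\quad(1\le q\le2),\qquad
w_c(q,\Delta)=\frac{q-2}{(q-1)^{1-2/\Delta}-1}-1\quad(q>2).
\end{equation}
Above $p_c$ the Potts model with $q\ge3$ is \#BIS-hard~\cite{galanissvy2016}. Polynomial time approximate samplers approach $p_c$ when both $q$ and $\Delta$ are large~\cite{carlson2022} (see also~\cite{coulson2019}), and reach it on random regular graphs~\cite{galanisgs2024}. Miao~\cite{miao2026} gives a near-linear time approximate sampler for all integers $q,\Delta\ge3$ when $p/(1-p)\le0.1w_c$.

The result of this paper is that $p_c$ can be approached with exact output in linear time.

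\begin{theorem}\label{THM:main}
Let $q\ge1$ be real and $0<\epsilon<1$. There are constants $N_0$ and $A$, depending only on $q$ and $\epsilon$, for which the following holds. Let $\Delta,g\ge3$ be integers with $\max\{\Delta,g\}\ge N_0$. Let $G$ be a simple graph with $n$ nodes, maximum degree at most $\Delta$, and no cycle shorter than $g$. If $0<p\le(1-\epsilon)p_c(q,\Delta)$, then \car{} outputs an exact draw from the random cluster model on $G$ using at most $An$ operations in expectation.
\end{theorem}

An operation is a memory access, a uniform draw from $[0,1]$, or a step of real arithmetic (including comparison, floor, $\exp$, and $\ln$). The graph is given by adjacency arrays together with a constant time adjacency test. For a graph with $m$ edges these can be built in $O(n+m)$ expected time by hashing~\cite{fredmanks1984}.

The theorem has the following consequences.
\begin{itemize}
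\item On arbitrary graphs, as $\Delta\to\infty$, the condition $p\Delta<1$ of \prar{} becomes $p\Delta\le(1-\epsilon)q$ for $q\le2$, and
\[
p\Delta\le(1-\epsilon)\,2\,\frac{q-1}{q-2}\ln(q-1)\qquad\text{for }q>2.
\]
The degree may grow with $n$ at any rate.
\item For every $\Delta\ge3$ and every $p<p_c(q,\Delta)$, all graphs of sufficiently large constant girth can be sampled exactly in $O(n)$ expected time.
\item For integer $q$, both statements hold for the Potts model.
\end{itemize}
The theorem says nothing when the degree bound and the girth are both small, and the constants have not been optimized. The case $q=2$ is already covered by~\cite{liuwyz2026}.

Several ingredients come from earlier work. Recursing only when an acceptance decision requires it is the idea behind \prar{}. Small components are proposed by filtered percolation, as in Blanca, Cannon, and Perkins~\cite{blancacp2024}. Large components are proposed from the rank two approximation of Bencs, Borb\'enyi, and Csikv\'ari~\cite{bencsbc2023}, who used it to compute the free energy on regular graphs of large girth. What is added here is a pointwise comparison of components with that model, a way to propose its rare components with known probabilities, and a recursion that makes the result exact.

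Section~\ref{SEC:models} describes the models. Section~\ref{SEC:theory} gives the protocol and analyzes it assuming a suitable proposal, and Section~\ref{SEC:apply} builds that proposal. Section~\ref{SEC:connection} relates the range of the method to the phase transition.

\section{Applications}\label{SEC:models}

Throughout, $G$ and $p$ are as in Theorem~\ref{THM:main}, and $N=\max\{\Delta,g\}$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $q$ and $\epsilon$. The phrase ``for large $N$'' means for $N$ above such a constant. Write $x=e^{\pm\eta}y$ when $|\ln(x/y)|\le\eta$. The letter $H$ always denotes an induced subgraph of $G$, and $d_H(v)$ is the degree of $v$ in $H$.

\subsection{Random cluster}

Set
\[
w=\frac{p}{1-p},\qquad b=1+\frac wq,\qquad s=\frac{w}{q+w}.
\]
The random cluster model~\cite{fortuink1972} on $H$ gives a set of edges $F$ the weight $w^{|F|}q^{\kappa(F)}$, where $\kappa(F)$ counts connected components, including isolated nodes. Let $Z(H)$ be the total weight, with $Z=1$ for the graph with no nodes.

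For $q>2$, put $x=q-1$ and $a=1-2/\Delta$, so that $w_c=(x-x^a)/(x^a-1)$. The mean value theorem for $u\mapsto x^u$ gives
\begin{equation}\label{EQN:wcsize}
\frac{2}{\Delta-2}\le w_c(q,\Delta)\le\frac{2(q-1)}{\Delta-2}.
\end{equation}
So for every $q\ge1$, the hypothesis on $p$ gives $w\le(1-\epsilon)w_c=O(1/\Delta)$.

\subsection{Potts}

For integer $q$, the Potts model weights a $q$-coloring of the nodes by $1+w$ for each edge whose ends agree. Giving each component of a random cluster draw an independent uniform color produces an exact Potts draw~\cite{edwardss1988}. This takes $O(n)$ further time, as \car{} outputs the components.

\subsection{Ising}

The Ising model with fields is needed as a tool. It gives $\sigma\in\{-1,+1\}^{V(H)}$ the weight
\[
\exp\Big(J\sum_{\{x,y\}\in E(H)}\sigma_x\sigma_y+\sum_xh_x\sigma_x\Big).
\]
Suppose $J\ge0$ and all $h_x\ge0$. The Griffiths inequalities~\cite{kellys1968} say that $\mean\sigma_x$ is nonnegative, and is nondecreasing in each field and in the coupling on each edge. In particular $\cov(\sigma_x,\sigma_y)=\partial\mean\sigma_x/\partial h_y\ge0$. The GHS inequality~\cite{griffithshs1970} says that $\cov(\sigma_x,\sigma_y)$ is nonincreasing in each field. Conditioning a spin to be $+$ is the limit of raising its field.

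Given $\sigma$, make each edge whose ends agree a \emph{bond} independently with probability $1-e^{-2J}$, as in~\cite{edwardss1988}. Up to a constant, an edge contributes to the joint weight a factor $(1-e^{-2J})\mathbf 1(\sigma_x=\sigma_y)$ if it is a bond, and $e^{-2J}$ if it is not. So an edge known not to be a bond acts as if it were deleted. The \emph{block} $D_y$ is the component of $y$ in the graph of bonds. Reversing the spins of a block changes only the field terms, so
\begin{equation}\label{EQN:flip}
\prob(\sigma_y=-,\,D_y=D)=e^{-2h(D)}\,\prob(\sigma_y=+,\,D_y=D),\qquad h(D)=\sum_{x\in D}h_x.
\end{equation}

\section{Theory}\label{SEC:theory}

A \emph{cluster at $v$} in $H$ is a connected subgraph $C$ of $H$ containing $v$, not necessarily induced. It has $|C|$ nodes and $\|C\|$ edges. Let $\tau(C)$ be the number of edges of $H$ with at least one end in $C$, and let $H-C$ be $H$ with the nodes of $C$ removed. Define
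\begin{equation}\label{EQN:nu}
\nu_H(C)=w^{\|C\|}q^{1-|C|}b^{-\tau(C)}
=s^{\|C\|}(1-s)^{\tau(C)-\|C\|}\,q^{\|C\|-|C|+1}.
\end{equation}
For a node $v$ and a set of nodes $S=\{v_1,\dots,v_k\}$, define
\[
\rho(H,v)=\frac{q\,b^{d_H(v)}Z(H-v)}{Z(H)},\qquad
\rho(H,S)=\prod_{j=1}^k\rho(H-\{v_1,\dots,v_{j-1}\},v_j).
\]
The product telescopes to $q^{k}b^{\tau(S)}Z(H-S)/Z(H)$. Hence in the random cluster model on $H$,
\begin{equation}\label{EQN:factor}
\prob(\text{the component of $v$ is }C)=\frac{q\,w^{\|C\|}Z(H-C)}{Z(H)}=\nu_H(C)\,\rho(H,C).
\end{equation}

This suggests proposing $C$ in proportion to $\nu_H(C)$ and accepting with probability $\rho(H,C)$. The next lemma shows that $\rho$ is indeed a probability, and gives a recursion for it.

Order the edges $e_1,\dots,e_d$ of $H$ at $v$ by the labels of their other ends. For a cluster $C$ at $v$ with $|C|>1$, let $i(C)$ be the least $i$ with $e_i\in C$. Call $C$ \emph{cyclic} if $e_{i(C)}$ lies on a cycle of $C$. For cyclic $C$ put
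\[
\alpha(C)=(1-1/q)\,b^{i(C)-1}\nu_H(C).
\]

\begin{lemma}\label{LEM:identity}
For every $H$ and $v$,
\[
\frac1{\rho(H,v)}=1+\sum_{C\text{ cyclic}}\alpha(C)\,\rho(H-v,C-v).
\]
\end{lemma}

\begin{proof}
Let $Z_i$ be the total weight after deleting the edges $e_1,\dots,e_i$. Then $Z_0=Z(H)$ and $Z_d=qZ(H-v)$. Adding $e_i$ to an edge set multiplies its weight by $w$ if the ends of $e_i$ are already connected, and by $w/q$ otherwise. So $Z_{i-1}-bZ_i$ is $w(1-1/q)$ times the weight of the edge sets that avoid $e_1,\dots,e_i$ and connect the ends of $e_i$.

Group these sets by the component $C'$ of $v$. The map $C'\mapsto C'+e_i$ is a bijection onto the cyclic clusters with $i(C)=i$. Therefore
\[
Z_{i-1}=bZ_i+(q-1)\sum_{C\text{ cyclic},\ i(C)=i}w^{\|C\|}Z(H-C).
\]
Iterating gives
\[
Z(H)=qb^dZ(H-v)+(q-1)\sum_{C\text{ cyclic}}b^{i(C)-1}w^{\|C\|}Z(H-C).
\]
Divide by $qb^dZ(H-v)$, and use $\rho(H-v,C-v)=q^{|C|-1}b^{\tau(C)-d}Z(H-C)/Z(H-v)$.
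\end{proof}

\subsection{The \car{} protocol}

The protocol needs two properties to hold for all $H$ and $v$.
\begin{enumerate}
\item[(P1)] For a known constant $K$, a procedure {\tt Propose}$(H,v)$ outputs each cluster $C$ at $v$ with probability exactly $\nu_H(C)/K$, and otherwise fails. Its expected time is $O(1)$.
\item[(P2)] $\sum_C\nu_H(C)|C|^3=O(1)$, where the sum is over clusters at $v$.
\end{enumerate}

Let $M=Kb^\Delta$, which is $O(1)$. A coin with mean $\rho(H,v)$ comes from Lemma~\ref{LEM:identity} by the race used in logistic Bernoulli factories~\cite{huber2017b}. Below, {\tt Test}$(H,S)$ calls {\tt Coin}$(H-\{v_1,\dots,v_{j-1}\},v_j)$ independently for each node $v_j$ of $S$, and outputs the product.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Coin}\quad{\em Input:} $H$, $v$\quad{\em Output:} 0 or 1}\\
\midrule
1) & With probability $1/(1+M)$, return 1\\
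2) & $C\leftarrow{\tt Propose}(H,v)$\\
3) & If the proposal failed or $C$ is not cyclic, go to line 1\\
4) & With probability $1-(1-1/q)b^{i(C)-1-\Delta}$, go to line 1\\
5) & If ${\tt Test}(H-v,C-v)=1$ return 0, else go to line 1\\
\bottomrule
\end{tabular}
\end{center}

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Cluster\_AR}\quad{\em Input:} $G$\quad{\em Output:} the components of a draw}\\
\midrule
1) & $H\leftarrow G$\\
2) & While $H$ has a node\\
3) & \quad Let $v$ be the first node of $H$, and $C\leftarrow{\tt Propose}(H,v)$\\
4) & \quad If the proposal succeeded and ${\tt Test}(H,C)=1$\\
5) & \qquad Report $C$, and set $H\leftarrow H-C$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{LEM:correct}
Under (P1), both procedures terminate with probability 1. The output of {\tt Coin}$(H,v)$ has mean $\rho(H,v)$, and {\tt Cluster\_AR} gives an exact draw from the random cluster model.
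\end{lemma}

\begin{proof}
For {\tt Coin}, use induction on the number of nodes of $H$. Recursive calls are made only on smaller graphs. A pass through lines 1--5 returns 1 with probability $1/(1+M)$. It reaches line 5 with a given cyclic $C$ with probability $\alpha(C)/(1+M)$, and then returns 0 with probability $\rho(H-v,C-v)$. The passes are independent, so the odds of 0 against 1 are $\sum_C\alpha(C)\rho(H-v,C-v)$. Lemma~\ref{LEM:identity} now gives the mean.

By~\eqref{EQN:factor}, a pass of {\tt Cluster\_AR} reports $C$ with $1/K$ times the probability that $C$ is the component of $v$. So a pass succeeds with probability $1/K$, and the cluster reported has the correct law. Given that component, the remaining edges follow the random cluster model on $H-C$. Induction finishes the proof.
\end{proof}

The recursion is cheap because it is triggered only by cycles.

\begin{lemma}\label{LEM:time}
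Under (P1) and (P2), for large $N$, {\tt Cluster\_AR} takes $O(n)$ expected time.
\end{lemma}

\begin{proof}
A cyclic $C$ has at least $g$ nodes. Removing $e_{i(C)}$ leaves a cluster $C'$ on the same nodes, with $\nu_H(C)=w\nu_H(C')$. Each $C'$ arises from at most $|C'|$ clusters $C$. By (P2),
\begin{equation}\label{EQN:cyclic}
\sum_{C\text{ cyclic}}\nu_H(C)|C|\le w\sum_{|C'|\ge g}\nu_H(C')|C'|^2=O\Big(\frac1{\Delta g}\Big).
\end{equation}

Store $H$ by marking the deleted nodes of $G$, and undo temporary marks when a call returns. Apart from {\tt Propose} and the recursive calls, a pass of {\tt Coin} takes $O(|C|^2)$ time, plus $O(\Delta)$ to find $i(C)$ when $C$ is cyclic. By (P2) and~\eqref{EQN:cyclic}, this has expectation $O(1)$.

The expected number of passes is at most $1+M$. So the expected number of recursive calls made directly by one call is at most
\[
\sum_{C\text{ cyclic}}\alpha(C)|C|\le b^\Delta\cdot O(1/(\Delta g)),
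\]
which is at most $1/2$ for large $N$. If $T_j$ is the largest expected time of {\tt Coin} on at most $j$ nodes, then $T_j\le O(1)+T_{j-1}/2$. Hence $T_j=O(1)$.

A pass of {\tt Cluster\_AR} therefore takes $O(1)$ expected time, by (P2). Each component needs $K$ passes on average, and there are at most $n$ components.
\end{proof}

\section{Applying the protocol}\label{SEC:apply}

It remains to establish (P1) and (P2). By~\eqref{EQN:nu}, $\nu_H$ is the law of a percolation cluster with an extra factor $q$ for each independent cycle. Percolation is thus a good proposal for small clusters. Large clusters can contain many cycles, and for these a different model is used.

\subsection{The reference model}

Let $\bar q=q$ if $q>2$, and $\bar q=2/(1-\epsilon/2)$ otherwise. Let $\bar w=(1-\epsilon/4)w_c(\bar q,\Delta)$, and define $\bar b$, $\bar s$, and $\bar\nu_H$ from $\bar q$ and $\bar w$ as before. Then~\eqref{EQN:wc} and~\eqref{EQN:wcsize} give
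\begin{equation}\label{EQN:slack}
\bar q>2,\qquad q\le\bar q,\qquad w/q\le(1-\epsilon/4)\,\bar w/\bar q,\qquad \bar w=O(1/\Delta).
\end{equation}

The \emph{reference model} on $H$ is the two-spin model of~\cite{bencsbc2023}. The spin $-$ stands for one Potts color, and $+$ for all the others merged. A node has weight 1 if it is $-$, and $\bar q-1$ if it is $+$. An edge has weight $1+\bar w$, $1$, or $1+\bar w/(\bar q-1)$ according as two, one, or none of its ends are $-$. Let $Y(H)$ be the total weight.

Define $c>1$, $J>0$, and $h$ by
\[
c^2=\frac{1+\bar w}{1+\bar w/(\bar q-1)},\qquad e^{2J}=\frac{1+\bar w}{c},\qquad e^{2h}=\frac{\bar q-1}{c^\Delta}.
\]
An edge with $j$ ends equal to $-$ has weight $c^{j-1}$, multiplied by $e^{2J}$ if its ends agree. So the reference model is an Ising model with coupling $J$ and fields
\begin{equation}\label{EQN:fields}
h_x=h+\tfrac12(\Delta-d_H(x))\ln c.
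\end{equation}

As a function of $\bar w$, the quantity $\ln c$ takes the value $\ln(\bar q-1)/\Delta$ at $w_c(\bar q,\Delta)$. Its derivative is $(\bar q-2)/[2(1+\bar w)(\bar q-1+\bar w)]$, which is $\Omega(1)$ up to that point. Also $w_c(\bar q,\Delta)-\bar w\ge\epsilon/(2\Delta)$ by~\eqref{EQN:wcsize}. Therefore
\[
h=\Omega(1),\qquad J=O(1/\Delta).
\]

Call an Ising model \emph{admissible} if it lives on an induced subgraph of $G$, has coupling $J$, and has every field between $h$ and $\frac12\ln(\bar q-1)+\Delta J$.

\subsection{Marginals}

Once a node is removed, its neighbors are almost independent. The use of the GHS inequality in the proof follows Dembo and Montanari~\cite{dembom2010}.

\begin{lemma}\label{LEM:indep}
For large $N$ there is $\eta=O(1/N)$ with the following property. Take an admissible model that does not contain $v$, and distinct nodes $y_1,\dots,y_d$ of it that are adjacent to $v$ in $G$. If $\phi_1,\dots,\phi_d$ are positive functions with $(1+\bar w)^{-1}\le\phi_i(+)/\phi_i(-)\le1+\bar w$, then
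\[
\mean\prod_i\phi_i(\sigma_{y_i})=e^{\pm\eta}\prod_i\mean\phi_i(\sigma_{y_i}).
\]
\end{lemma}

\begin{proof}
Replace each field $h_y$ by $h_y-h+u$, for $u\in[0,h]$. Then $\mean\sigma_x$ lies in $[0,1]$ and is concave in $u$ by GHS. Its derivative at $u=h$ is therefore at most $1/h$, that is,
\begin{equation}\label{EQN:chi}
\sum_y\cov(\sigma_x,\sigma_y)\le1/h.
\end{equation}

Conditioning on $\sigma_y=+$ raises $\mean\sigma_x$ by $\cov(\sigma_x,\sigma_y)/(1+\mean\sigma_y)$, and does not raise any covariance. Conditioning on the nodes of a set $U$ one at a time gives
\begin{equation}\label{EQN:pin}
0\le\mean[\sigma_x\mid\sigma_U\equiv+]-\mean\sigma_x\le\sum_{y\in U}\cov(\sigma_x,\sigma_y).
\end{equation}

Suppose $z$ is at distance at least $r\ge1$ from $x$. By~\eqref{EQN:chi}, one of the spheres $U$ about $x$ of radius $1,\dots,r$ makes the right side of~\eqref{EQN:pin} at most $1/(hr)$. By monotonicity and the Markov property, $\mean[\sigma_x\mid\sigma_z=+]\le\mean[\sigma_x\mid\sigma_U\equiv+]$. Hence $\cov(\sigma_x,\sigma_z)\le2/(hr)$. Without $v$, the $y_i$ are at distance at least $g-2$ from one another. So
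\[
\Sigma:=\sum_{i<j}\cov(\sigma_{y_i},\sigma_{y_j})\le\min\Big\{\frac\Delta h,\frac{\Delta^2}{h(g-2)}\Big\}=O(\Delta^2/N).
\]

Let $W_i=\mathbf 1(\sigma_{y_i}=+)$. For a set of indices $I$, the chain rule and~\eqref{EQN:pin} give
\[
0\le\mean\prod_{i\in I}W_i-\prod_{i\in I}\mean W_i\le\sum_{i<j\text{ in }I}\cov(\sigma_{y_i},\sigma_{y_j}).
\]
After scaling, $\phi_i=1+a_iW_i$ with $|a_i|\le\bar w$. Expanding the products shows that $\mean\prod\phi_i$ and $\prod\mean\phi_i$ differ by at most $\bar w^2(1+\bar w)^\Delta\Sigma=O(1/N)$. Finally, $\prod\mean\phi_i\ge(1+\bar w)^{-\Delta}=\Omega(1)$.
\end{proof}

From now on take $N$ large enough that $\eta\le h/2$. Lemma~\ref{LEM:indep} lets the tree recursion be used on $G$. Set
\[
f(t)=\frac12\ln\frac{\cosh(t+J)}{\cosh(t-J)}.
\]
Then $f(0)=0$ and $f'(t)=\sinh(2J)/(\cosh2t+\cosh2J)$. So $f$ is increasing and concave on $[0,\infty)$, which implies
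\begin{equation}\label{EQN:concave}
|f(t')-f(t)|\le f(t)\,|t'-t|/t\qquad(t>0,\ t'\ge0).
\end{equation}

\begin{lemma}\label{LEM:marginal}
Fix $\delta>0$. For $N$ large in terms of $\delta$, a deterministic procedure takes an admissible model and a node $v$, and outputs a distribution $\hat\prob$ on $\{-,+\}$ with $\hat\prob(a)=e^{\pm\delta}\prob(\sigma_v=a)$ for both spins $a$. Its time is $\Delta^{O(1)}$, with an exponent that may depend on $\delta$.
\end{lemma}

\begin{proof}
For a model $I$, let $t_I(v)=\frac12\ln[\prob(\sigma_v=+)/\prob(\sigma_v=-)]$. The Griffiths inequalities give $t_I(v)\ge h_v\ge h$. Also $t_I(v)\le h_v+\Delta J\le T$ for a constant $T$. Let $I-v$ be the model with $v$ deleted and the other fields unchanged. Applying Lemma~\ref{LEM:indep} with $\phi_i(\sigma)=e^{J\sigma}$ and with $\phi_i(\sigma)=e^{-J\sigma}$ gives
\[
\Big|t_I(v)-h_v-\sum_{y\sim v}f(t_{I-v}(y))\Big|\le\eta.
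\]
In particular, the sum is at most $t_I(v)-h/2\le(1-h/(2T))\,t_I(v)$.

Define $t^0=0$ and $t_I^R(v)=h_v+\sum_{y\sim v}f(t^{R-1}_{I-v}(y))$. Let $E_R$ be the supremum of $|t^R_I(v)/t_I(v)-1|$ over admissible $I$ and $v$. Then $E_0=1$, and~\eqref{EQN:concave} gives $E_R\le(1-h/(2T))E_{R-1}+\eta/h$. Thus
\[
E_R\le(1-h/(2T))^R+2T\eta/h^2.
\]
Choose a constant $R$, and then $N$, so that $E_R\le\delta/(2T)$. Output $\hat\prob(\pm)=e^{\pm t}/(2\cosh t)$ with $t=t_I^R(v)$. The logarithms of these expressions are 2-Lipschitz in $t$, which gives the error bound. The recursion makes $O(\Delta^R)$ calls.
\end{proof}

The same contraction shows that the reference model has almost the normalizing constant it would have on a forest.

\begin{lemma}\label{LEM:ratio}
For large $N$, and all $H$ and $v$,
\[
Y(H)\le e^{O(1/N)}\,\bar q\,\bar b^{\,d_H(v)}\,Y(H-v).
\]
Moreover, $(\Delta-1)\bar s\le1-\Omega(1)$.
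\end{lemma}

\begin{proof}
For a neighbor $y$ of $v$, let $r_y$ be the probability that $\sigma_y=-$ in the reference model on $H-v$. By Lemma~\ref{LEM:indep}, the parts of $Y(H)/Y(H-v)$ coming from $\sigma_v=-$ and from $\sigma_v=+$ are
\begin{equation}\label{EQN:parts}
e^{\pm\eta}\prod_y(1+\bar wr_y)\qquad\text{and}\qquad
e^{\pm\eta}(\bar q-1)\prod_y\Big(1+\frac{\bar w(1-r_y)}{\bar q-1}\Big).
\end{equation}
Change variables by $r=1/(1+ce^{2u})$. Direct substitution gives
\begin{equation}\label{EQN:psi}
\frac{1+\bar w(1-r)/(\bar q-1)}{1+\bar wr}=\frac{1+e^{2u+2J}}{c(e^{2J}+e^{2u})}=\frac{e^{2f(u)}}{c}.
\end{equation}
Let $u^*$ correspond to $r=1/\bar q$, so that $ce^{2u^*}=\bar q-1$. At this point the numerator and denominator on the left both equal $\bar b$. Hence $f(u^*)=\frac12\ln c$, and
\[
u^*=h+(\Delta-1)f(u^*),\qquad h\le u^*=O(1).
\]

Let $u_H(v)$ correspond to the probability that $\sigma_v=-$ in the reference model on $H$. Dividing the two parts in~\eqref{EQN:parts} gives
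\[
|u_H(v)-u^*|\le\eta+\sum_y|f(u_{H-v}(y))-f(u^*)|.
\]
We claim that $|u_H(v)-u^*|\le u^*\eta/h$ whenever $d_H(v)\le\Delta-1$. Use induction on the number of nodes. Each $y$ has degree at most $\Delta-1$ in $H-v$, so the claim holds for it, and in particular $u_{H-v}(y)\ge0$. By~\eqref{EQN:concave}, the right side above is at most $\eta+(\Delta-1)f(u^*)\eta/h=u^*\eta/h$, proving the claim.

Now let $v$ have any degree. The claim applied in $H-v$ gives $r_y=1/\bar q+O(\eta)$. So every factor in the products of~\eqref{EQN:parts} is $\bar b+O(\eta/\Delta)$, and adding the two parts proves the first statement.

Differentiating~\eqref{EQN:psi} at $u^*$ gives $f'(u^*)=\bar s$. By concavity, $(\Delta-1)\bar s\le(\Delta-1)f(u^*)/u^*=1-h/u^*$.
\end{proof}

\subsection{Cluster weights}

In the reference model, independently label each edge with both ends $-$ as \emph{strong}, \emph{weak}, or \emph{closed}, with probabilities proportional to
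\[
1+\bar w-c,\qquad c-1,\qquad 1.
\]
All other edges are closed. The probability of the label strong is $1-e^{-2J}$, so the strong edges are distributed as the bonds between $-$ nodes.

Let $\pi_H(C)$ be the probability, given $\sigma_v=-$, that $C$ is the component of $v$ in the edges that are not closed. On that event each edge of $C$ contributes weight $\bar w$, and each other edge touching $C$ contributes 1. Dropping the division by $\prob(\sigma_v=-)$ gives
\begin{equation}\label{EQN:pi}
\pi_H(C)\ge\bar w^{\|C\|}\,Y(H-C)/Y(H).
\end{equation}

\begin{lemma}\label{LEM:dominate}
There are constants $B,\gamma>0$ such that for large $N$, every cluster $C$ at $v$ satisfies
\[
\nu_H(C)\le Be^{-2\gamma|C|}\pi_H(C).
\]
In particular, (P2) holds.
\end{lemma}

\begin{proof}
Let $k=|C|$. Then $\|C\|\ge k-1$, and counting ends of edges gives
\[
\tau(C)-\|C\|\le\Delta k-2\|C\|\le(\Delta-2)(k-1)+\Delta.
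\]
Since $s\le\bar s$ and $q\le\bar q$, the second form of~\eqref{EQN:nu} yields
\[
\frac{\nu_H(C)}{\bar\nu_H(C)}\le(1-\bar s)^{-\Delta}\left[\frac{s(1-s)^{\Delta-2}}{\bar s(1-\bar s)^{\Delta-2}}\right]^{k-1}.
\]
The first factor is $\bar b^\Delta=O(1)$. The derivative of $\ln[s(1-s)^{\Delta-2}]$ with respect to $\ln[s/(1-s)]$ is $1-(\Delta-1)s$, which is $\Omega(1)$ up to $\bar s$ by Lemma~\ref{LEM:ratio}. Since $s/(1-s)=w/q$, equation~\eqref{EQN:slack} shows that the bracket is at most $e^{-3\gamma}$ for a constant $\gamma>0$.

Next, remove the nodes of $C$ one at a time. Lemma~\ref{LEM:ratio} gives $Y(H)/Y(H-C)\le e^{O(k/N)}\bar q^k\bar b^{\tau(C)}$. With~\eqref{EQN:pi} this shows that $\bar\nu_H(C)\le\bar qe^{O(k/N)}\pi_H(C)$. For large $N$ the last exponent is at most $\gamma k$, which gives the bound. Property (P2) follows because $\pi_H$ sums to 1.
\end{proof}

\subsection{Large clusters}

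To use Lemma~\ref{LEM:dominate} for acceptance rejection, we need to draw from something close to $\pi_H$ and know the probability of what was drawn. Growing the cluster directly would mean conditioning on $-$ spins. This can make fields negative, and then Lemma~\ref{LEM:marginal} no longer applies. Instead, each block is grown with spin $+$ and then reversed using~\eqref{EQN:flip}.

Let $L$ be a large constant, to be fixed in Lemma~\ref{LEM:explore}, and use Lemma~\ref{LEM:marginal} with $\delta=L^{-2}$. The constants in the error terms below do not depend on $L$. The running times and the required size of $N$ do.

\begin{lemma}\label{LEM:block}
Take an admissible model with fields at most $\frac12\ln(\bar q-1)$, and a node $y$. For large $L$ and $N$, there is a procedure {\tt Block} that fails or outputs a cluster $D$ at $y$, where each $D$ is output with probability at least
\[
e^{-O(1/L)}\,\prob(D_y=D\mid\sigma_y=-).
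\]
It also reports the probability of its output. For any $k$, within time $(k\Delta)^{O(1)}$ it either finishes or finds that its output would have more than $k$ nodes.
\end{lemma}

\begin{proof}
First consider drawing $D_y$ given $\sigma_y=+$. Start with $U=\{y\}$, and examine the edges touching $U$ one at a time in a fixed order. When an edge is a bond, add its ends to $U$.

Given the history, the spins outside $U$ form an Ising model in which each unexamined edge into $U$ adds $J$ to the field at its outer end. This model is admissible. An edge inside $U$ is a bond with probability $1-e^{-2J}$. An edge from $U$ to a node $z\notin U$ is a bond with probability $(1-e^{-2J})\prob(\sigma_z=+)$, computed in the current model.

Let {\tt Grow} be this process with $\hat\prob$ in place of $\prob$, and let $\Gamma(D)$ be the probability that it outputs $D$. The output determines the run, so $\Gamma(D)$ can be computed in time $(|D|\Delta)^{O(1)}$. Using $\hat\prob$ changes the probability of a step that adds a node by a factor $e^{\pm\delta}$, and there are fewer than $|D|$ such steps. Since $J=O(1/\Delta)$, it changes the probability of any other step by a factor $e^{\pm O(\delta/\Delta)}$, and there are at most $\Delta|D|$ of these. So
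\begin{equation}\label{EQN:gamma}
\Gamma(D)=e^{\pm O(\delta|D|)}\,\prob(D_y=D\mid\sigma_y=+).
\end{equation}

The procedure is as follows.
\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Block}\quad{\em Input:} a model, $y$\quad{\em Output:} $D$ or fail}\\
\midrule
1) & With probability $1-1/L$\\
2) & \quad List all clusters $D$ at $y$ with $|D|\le L$\\
3) & \quad Return one with probability proportional to $e^{-2h(D)}\Gamma(D)$\\
4) & Otherwise\\
5) & \quad $D\leftarrow{\tt Grow}$. Return $D$ if $|D|>L$, else fail\\
\bottomrule
\end{tabular}
\end{center}
The list in line 2 has $\Delta^{O(1)}$ entries. Each output arises in only one way, so its probability is known, and the time bound is immediate.

By~\eqref{EQN:flip}, $\prob(D_y=D\mid\sigma_y=-)$ equals $e^{-2h(D)}\prob(D_y=D\mid\sigma_y=+)$ times the factor $\prob(\sigma_y=+)/\prob(\sigma_y=-)$. This factor does not depend on $D$, and is at most $e^{2T}$, with $T$ as in the proof of Lemma~\ref{LEM:marginal}. So by~\eqref{EQN:gamma}, a cluster with $|D|\le L$ is output with probability at least
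\[
(1-1/L)\,e^{-O(\delta L)}\,\prob(D_y=D\mid\sigma_y=-,\,|D_y|\le L).
\]
This is enough, as $\delta L=1/L$. A cluster with $|D|>L$ is output with probability
\[
\Gamma(D)/L\ge L^{-1}e^{-2T}e^{(2h-O(\delta))|D|}\,\prob(D_y=D\mid\sigma_y=-).
\]
Because $h=\Omega(1)$, the coefficient on the right is at least 1 for large $L$.
\end{proof}

A cluster of the reference model consists of blocks joined by weak edges. A \emph{labeled cluster} $\hat C$ is a cluster $C$ with every edge marked strong or weak. Let $\ell(\hat C)$ be the product of $(1+\bar w-c)/\bar w$ over the strong edges and $(c-1)/\bar w$ over the weak edges. Then $\ell$ sums to 1 over the labelings of $C$. Given $\sigma_v=-$, the labeled component of $v$ is $\hat C$ with probability $\pi_H(C)\ell(\hat C)$.

\begin{lemma}\label{LEM:explore}
For large $N$ there is a procedure {\tt Explore}$(H,v,k)$, running in time $(k\Delta)^{O(1)}$, that fails or outputs a labeled cluster $\hat C$ at $v$ with $k$ nodes. It also reports the probability $Q(\hat C)$ of that output. Every labeled cluster at $v$ with $k$ nodes has
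\[
Q(\hat C)\ge e^{-\gamma k}\,\pi_H(C)\,\ell(\hat C).
\]
\end{lemma}

\begin{proof}
First consider revealing the labeled component of $v$ exactly, given $\sigma_v=-$. Keep a set $S$ of nodes found so far, all with spin $-$. Each edge touching $S$ either has a known label or is \emph{pending}, meaning that it is known only not to be strong. No edge known to be strong or weak leaves $S$. To start, reveal the block of $v$, let $S$ be its nodes, and make every other edge touching $S$ pending.

Summing over its two possible labels, a pending edge from $S$ to $y\notin S$ has weight $c$ if $\sigma_y=-$, and weight 1 if $\sigma_y=+$. A closed edge from $S$ has weight 1 in both cases. So given the history, $H-S$ carries the labeled reference model with an extra factor $c^{j(y)}$ for $\sigma_y=-$, where $j(y)$ counts the pending edges at $y$. By~\eqref{EQN:fields}, its fields are
\[
h+\tfrac12\big(\Delta-d_{H-S}(y)-j(y)\big)\ln c.
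\]
Since $d_{H-S}(y)+j(y)\le\Delta$, these lie between $h$ and $\frac12\ln(\bar q-1)$.

While there is a pending edge, take the first one and reveal its label.
\begin{itemize}
\item If both ends are in $S$, it is weak with probability $1-1/c$, and otherwise closed.
\item If it has an end $y\notin S$, it is weak with probability $(1-1/c)\prob(\sigma_y=-)$ in the current model, and otherwise closed. If it is weak, reveal the block $D$ of $y$, which has law $\prob(D_y=\cdot\mid\sigma_y=-)$. The other edges of $H-S$ touching $D$ become pending, and the nodes of $D$ join $S$.
\end{itemize}
This ends with the labeled component of $v$, and that component determines the whole run.

Let {\tt Explore} be the same process with $\hat\prob$ in place of $\prob$, and with every block drawn by {\tt Block}. It fails if {\tt Block} fails, as soon as more than $k$ nodes are found, or if it ends with fewer than $k$. Then $Q(\hat C)$ is the product of the known probabilities of the steps, and the time is $(k\Delta)^{O(1)}$.

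Compare the two processes on the run leading to $\hat C$. At most $k$ steps add a block, and each loses a factor of at most $e^{\delta+O(1/L)}$ by Lemmas~\ref{LEM:marginal} and~\ref{LEM:block}. There are at most $k\Delta$ other steps. Each loses a factor of at most $e^{O(\delta/\Delta)}$, because $c-1=O(1/\Delta)$. The total loss is $e^{O(k/L)}$. Fix $L$ large enough that this is at most $e^{\gamma k}$.
\end{proof}

\subsection{The proposal}

Small clusters come from a procedure {\tt Percolate}. Run a breadth first search from $v$ in $H$. When a node is processed, test each of its edges to a node not yet found, keeping the edge with probability $s$. When the search ends, some number $u$ of edges between found nodes are still untested. Keep each of these with probability $p$. Output the cluster $C$ of kept edges, together with $u$.

Every cluster at $v$ arises from exactly one run. That run tests $\tau(C)-u$ edges and keeps $|C|-1$ of them. Its probability is
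\begin{equation}\label{EQN:perc}
(w/q)^{|C|-1}\,b^{-(\tau(C)-u)}\cdot w^{\|C\|-|C|+1}(1+w)^{-u}=\nu_H(C)\Big(\frac{b}{1+w}\Big)^u.
\end{equation}
The two methods are combined by using {\tt Explore} only above size $\sqrt\Delta$.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Propose}\quad{\em Input:} $H$, $v$\quad{\em Output:} $C$ or fail}\\
\midrule
1) & With probability $1/2$\\
2) & \quad $(C,u)\leftarrow{\tt Percolate}(H,v)$. Fail if $|C|>\sqrt\Delta$\\
3) & \quad Return $C$ with probability $(2/K)((1+w)/b)^u$, else fail\\
4) & Otherwise\\
5) & \quad Draw $k\ge1$ with probability $\theta_k=(e^\gamma-1)e^{-\gamma k}$. Fail if $k\le\sqrt\Delta$\\
6) & \quad $\hat C\leftarrow{\tt Explore}(H,v,k)$. Fail if it fails\\
7) & \quad Return $C$ with probability $2\nu_H(C)\ell(\hat C)/(K\theta_kQ(\hat C))$, else fail\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{LEM:propose}
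For a large enough constant $K$ and large $N$, (P1) holds.
\end{lemma}

\begin{proof}
In line 3, $u\le|C|^2\le\Delta$, so $(1+w)^u=O(1)$. By Lemmas~\ref{LEM:dominate} and~\ref{LEM:explore}, the number in line 7 is at most $2B/(K(e^\gamma-1))$. Choose $K$ so that both numbers are at most 1.

By~\eqref{EQN:perc}, a cluster with $|C|\le\sqrt\Delta$ is returned with probability $\nu_H(C)/K$. A larger cluster is returned through the labeling $\hat C$ with probability $\nu_H(C)\ell(\hat C)/K$. Summing over labelings gives $\nu_H(C)/K$ again.

Now consider the time. In {\tt Percolate}, select entries of a node's adjacency array in $G$ with probability $s$ each by making geometric jumps, and ignore those that are deleted or already found. This takes $O(1+s\Delta)=O(1)$ expected time per node. The untested edges can be listed with $O(|C|^2)$ adjacency tests, using the times at which nodes were found and processed.

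The size $|C|$ is dominated by the total size of a branching process. The root has a binomial number of children with parameters $\Delta$ and $s$, and the other individuals use parameters $\Delta-1$ and $s$. By Lemma~\ref{LEM:ratio}, the latter law has mean at most $1-\Omega(1)$ and variance at most 1. Hence $\mean|C|^2=O(1)$.

Lines 6 and 7 run only when $\Delta<k^2$, so they take time $k^{O(1)}$. Their expected cost is at most $\sum_k\theta_kk^{O(1)}=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Choose $N_0$ so that all of the lemmas apply when $N\ge N_0$. Lemmas~\ref{LEM:propose} and~\ref{LEM:dominate} give (P1) and (P2). The output is exact by Lemma~\ref{LEM:correct}, and the expected time is $O(n)$ by Lemma~\ref{LEM:time}.
\end{proof}

\section{Connection to the phase transition}\label{SEC:connection}

The order--disorder point enters the proof as the place where the field $h$ of the reference model changes sign. Uniqueness on the tree is never used, because every Ising model that the algorithm evaluates has all of its fields positive. Table~\ref{TAB:compare} compares the ranges.

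\begin{table}[ht]
\begin{center}
\begin{tabular}{rccc}
\toprule
$q$ & \prar{} & Tree uniqueness & \car{}\\
\midrule
3 & 1 & 2.75 & 2.77\\
4 & 1 & 3.22 & 3.30\\
10 & 1 & 4.56 & 4.94\\
100 & 1 & 7.46 & 9.28\\
$q\to\infty$ & 1 & $\sim\ln q$ & $\sim2\ln q$\\
\bottomrule
\end{tabular}
\end{center}
\caption{The upper end of the range of $p\Delta$ as $\Delta\to\infty$. The uniqueness column is $\min_{z>0}[z+qz/(e^z-1)]$, from the limit of the Potts tree recursion.}
\label{TAB:compare}
\end{table}

The last column is not expected to be improvable. Galanis, \v{S}tefankovi\v{c}, Vigoda, and Yang~\cite[Theorem 2]{galanissvy2016} proved that for integers $q,\Delta\ge3$ and $p>p_c(q,\Delta)$, approximating $Z(G)$ on graphs of maximum degree $\Delta$ is \#BIS-hard. That is, it is at least as hard as approximately counting the independent sets of a bipartite graph.

The probability that an edge $e$ is absent from a draw is $Z(G-e)/Z(G)$, and this is at least $1-p$. By deleting the edges one at a time and estimating these ratios, a sampler gives an approximation of $Z(G)$. So a polynomial time sampler for all such graphs at any rational $p$ with $p_c<p<1$ would give a fully polynomial randomized approximation scheme for \#BIS. For large $\Delta$, therefore, exact sampling takes linear time at $(1-\epsilon)p_c$, while even approximate sampling is \#BIS-hard at $(1+\epsilon)p_c$.

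\begin{thebibliography}{99}

\bibitem{anandj2022} K.~Anand and M.~Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. arXiv:2106.15992, 2021.

\bibitem{bencsbc2023} F.~Bencs, M.~Borb\'enyi, and P.~Csikv\'ari. Random cluster model on regular graphs. \emph{Comm. Math. Phys.}, 399, 2023.

\bibitem{blancacp2024} A.~Blanca, S.~Cannon, and W.~Perkins. Fast and perfect sampling of subgraphs and polymer systems. \emph{ACM Trans. Algorithms}, 20, 2024.

\bibitem{blancagpz2026} A.~Blanca, R.~Gheissari, H.~Park, and X.~Zhang. Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059, 2026.

\bibitem{carlson2022} C.~Carlson, E.~Davies, N.~Fraiman, A.~Kolla, A.~Potukuchi, and C.~Yap. Algorithms for the ferromagnetic Potts model on expanders. arXiv:2204.01923, 2022.

\bibitem{coulson2019} M.~Coulson, E.~Davies, A.~Kolla, V.~Patel, and G.~Regts. Statistical physics approaches to Unique Games. arXiv:1911.01504, 2019.

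\bibitem{dembom2010} A.~Dembo and A.~Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.}, 20, 2010.

\bibitem{edwardss1988} R.~G. Edwards and A.~D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D}, 38, 1988.

\bibitem{fenggy2022} W.~Feng, H.~Guo, and Y.~Yin. Perfect sampling from spatial mixing. arXiv:1907.06033, 2019.

\bibitem{fortuink1972} C.~M. Fortuin and P.~W. Kasteleyn. On the random-cluster model I. \emph{Physica}, 57, 1972.

\bibitem{fredmanks1984} M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM}, 31, 1984.

\bibitem{galanisgs2024} A.~Galanis, L.~A. Goldberg, and P.~Smolarova. Planting and MCMC sampling from the Potts model. arXiv:2410.14409, 2024.

\bibitem{galanissvy2016} A.~Galanis, D.~\v{S}tefankovi\v{c}, E.~Vigoda, and L.~Yang. Ferromagnetic Potts model: refined \#BIS-hardness and related results. \emph{SIAM J. Comput.}, 45, 2016.

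\bibitem{griffithshs1970} R.~B. Griffiths, C.~A. Hurst, and S.~Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.}, 11, 1970.

\bibitem{huber2017b} M.~Huber. Optimal linear Bernoulli factories for small mean problems. \emph{Methodol. Comput. Appl. Probab.}, 19, 2017.

\bibitem{huber2017} M.~Huber. Partially recursive acceptance rejection. arXiv preprint, January 2017.

\bibitem{kellys1968} D.~G. Kelly and S.~Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{J. Math. Phys.}, 9, 1968.

\bibitem{liuwyz2026} H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou. Exact local sampling from coupling independence. arXiv:2612.31093, 2026.

\bibitem{miao2026} T.~Miao. Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold. arXiv:2611.04786, 2026.

\bibitem{strict2026} Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537, 2026.

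\end{thebibliography}

\end{document}
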